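# Worst-Case Synchronization Time of Binary Resetting Algorithms for Pulse-Coupled Oscillators beyond the 1/N Tuning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a network of $N$ pulse-coupled oscillators can take to synchronize under deterministic binary resetting. Javed, Poveda, and Chen showed that every strongly connected digraph synchronizes within two periods if all tuning parameters are below $1/(N-1)$. They left open which digraphs tolerate larger parameters. We determine the cost of relaxing this bound to $1/(N-k)$, for every $2\le k\le N-1$. Among the strongly connected networks that still synchronize globally, the worst synchronization time is $N^{\Theta(k)}$ periods. The upper bound assumes that each agent breaks ties at its threshold consistently, which is automatic from almost every initial condition. The lower bound comes from networks that synchronize under all tie-breaking choices. For $k=2$, we characterize global synchronization completely: only directed cycles and stars can fail. In contrast, for any fixed $\delta\in(0,1)$, deciding global synchronization is PSPACE-complete for parameters below $1/(N-N^\delta)$. Exponential synchronization times and PSPACE-completeness also occur with two fixed, network-independent parameter values.

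## 1 Introduction

Consider $N$ pulse-coupled oscillators (PCOs), or agents, placed at the vertices of a directed graph (digraph) $\mathcal G$. Agent $i$ carries a phase $\tau_i\in[0,1]$. With time measured in periods, the phase obeys

$$\tau_i\in[0,1)\ \Longrightarrow\ \dot\tau_i=1,\qquad\qquad \tau_i=1\ \Longrightarrow\ \tau_i^+=0. \tag{1}$$

At each reset in (1), the agent sends a pulse along its outgoing edges. Every recipient $j$ applies the binary rule

$$\tau_j^+\in\begin{cases}\{0\}, & \tau_j<r_j,\\ \{0,1\}, & \tau_j=r_j,\\ \{1\}, & \tau_j>r_j,\end{cases} \tag{2}$$

where the threshold $r_j\in(0,1)$ is a tuning parameter. Following [1], we call $(r,\mathcal G)$ a *sync-pair* if the set of synchronized states is uniformly globally asymptotically stable.

Poveda and Teel [2] proved that thresholds below $1/N$ synchronize every strongly connected digraph. Javed, Poveda, and Chen [1, Prop. 1] improved the bound to $1/(N-1)$, with synchronization within two periods, and showed that directed cycles prevent any further improvement valid for all such digraphs. They left open which particular digraphs allow larger thresholds. They then obtained network-independent tuning for rooted acyclic digraphs, and for all rooted digraphs by randomizing the pulses; see also [3]. All the deterministic synchronization times in [1] are at most linear in $N$.

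Both short and long transients are known for other coupling rules. Lyu [4] proved a bound linear in the diameter for an inhibitory rule on trees of degree at most three. Long chaotic transients were reported for diluted PCO networks in [5], and superpolynomial transients occur in discrete neuronal networks with refractory periods [6]. These results do not address how slow a *globally synchronizing* network (1)–(2) can be, or how its speed depends on the tuning.

We answer this question for strongly connected digraphs with $r\in(0,\frac1{N-k})^N$. The contributions are as follows.

1. Theorem 1 shows that, for $2\le k\le N-1$, the worst synchronization time of a sync-pair lies between $N^{k/256}$ and $N^{8k}$ when ties in (2) are broken consistently. A polynomial guarantee is therefore available exactly when the bound on the thresholds is $1/N+\mathcal O(1/N^2)$. The upper bound holds although the agents can occupy factorially many cyclic orders.

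2. Theorem 2 characterizes all sync-pairs for $k=2$. Their worst synchronization time is between $N$ and $N+3$.

3. Theorem 4 constructs slow sync-pairs whose long transients occur on open sets of initial conditions. It gives exponential times even with thresholds independent of $N$.

4. Theorem 5 shows that recognizing sync-pairs is PSPACE-complete, already for thresholds below $(1+o(1))/N$. Unless P = PSPACE, there is no general characterization that can be checked in polynomial time.

The constructions use several known ideas. A vertex kept silent by frequent pulses appears in the star example of [4]. Storing numbers in phase differences is a technique from spiking-neuron computation [7], and the two-wire encoding of bits is standard [8]. The ordering used in our upper bound is related to zero forcing and Grundy dominating sequences [9]. What is specific here is the rigidity of that ordering under (2), and a counter that terminates from every initial condition.

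Section 2 collects preliminaries. Sections 3 and 4 treat upper and lower bounds, respectively, and Section 5 concludes.

**Notations.** Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph without self-arcs, and $N=|\mathcal V|\ge3$. We write $\mathcal N(v)$ for the set of in-neighbors of $v$, and set $\mathcal N[v]:=\mathcal N(v)\cup\{v\}$ and $\bar r:=\max_v r_v$. A *star* consists of a center joined in both directions to every other vertex, with no further edges.

## 2 Preliminaries

### 2.1 Solutions and Sync-Pairs

We use the hybrid model of [1]. The state flows in $[0,1]^N$. In a jump, one agent with phase $1$ resets and its out-neighbors apply (2). Simultaneous resets are processed one at a time, in any order. The synchronization set is

$$\mathcal A_s:=\{\tau\in[0,1]^N:\tau_1=\dots=\tau_N\}\cup\{0,1\}^N .$$

All solutions are taken to be maximal.

An *event* is a time at which a jump occurs. An agent *fires* when it performs the reset in (1). It is *touched* when it fires or receives a pulse, and it is *silent* when it is touched without firing. We write $\tau(t^-)$ and $\tau(t)$ for the states before and after all jumps at time $t$. Every agent touched at $t$ has $\tau_v(t)=0$.

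An agent with $\tau_v(t^-)=1$ fires *spontaneously*. Any other agent fires only if it receives a pulse. It then fires if $\tau_v(t^-)>r_v$ and is silent if $\tau_v(t^-)<r_v$. Equality is a *tie*, and either response is allowed.

Two firings of $v$ are at least $r_v$ apart, so solutions are uniformly non-Zeno and exist for all $t\ge0$. Every agent is touched in every interval $(t,t+1]$.

**Definition 1.** A solution is *regular* if each agent gives the same response at all of its ties. The *synchronization time* $S\in[0,\infty]$ of a solution is the first time at which it reaches $\mathcal A_s$.

Once the responses to ties are fixed, the set of agents that fire at an event does not depend on the processing order. Thus, along a regular solution, $\tau(t)$ determines the future.

### 2.2 Offsets and Gaps

The *offset* of agent $v$ is $\theta_v(t):=t-\tau_v(t)\bmod 1$. Let $\Theta(t)$ be the set of offsets, and call the distances between cyclically consecutive points of $\Theta(t)$ its *gaps*.

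An offset changes only when its agent is touched, and it then becomes the offset of a spontaneously firing agent. Hence $\Theta(t)$ can only shrink, and $S\le t$ if and only if $|\Theta(t)|=1$. A firing agent shares its new offset with an out-neighbor, so

$$|\Theta(t)|\le N-1\qquad\text{for } t\ge1. \tag{3}$$

**Remark 1.** At an event, every phase is congruent modulo $1$ to a difference of two initial phases. Outside a finite union of hyperplanes of initial conditions, no tie ever occurs and every solution is regular.

**Lemma 1.** *The following are equivalent: (a) $(r,\mathcal G)$ is a sync-pair; (b) every solution has $S<\infty$; (c) every solution has $S\le N^N$.*

**Proof:** Let $V(\tau)$ be the length of a shortest arc of $\mathbb R/\mathbb Z$ containing all phases, as in [1]. This continuous function vanishes exactly on $\mathcal A_s$. Along a solution it is nonincreasing and takes finitely many values. Thus (a) implies (b).

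At integer times, a solution takes at most $N^N$ values, because every offset lies in $\Theta(0)$. If $S>N^N$, an unsynchronized state repeats. Repeating the intervening piece gives a solution with $S=\infty$. Thus (b) implies (c).

Finally, monotonicity of $V$ gives uniform stability. Statement (c) and the uniform non-Zeno property give uniform attractivity. Thus (c) implies (a). ∎

**Lemma 2.** *If $S>t+2$, then every gap of $\Theta(t)$ is at most $\bar r$. In particular, $|\Theta(t)|\ge1/\bar r$.*

**Proof:** Otherwise, there are consecutive points $\alpha<\beta$ of $\Theta(t)+\mathbb Z$ with $\alpha\in[t,t+1)$ and $\beta-\alpha>\bar r$. The first event $s$ after $\alpha$ satisfies $\beta\le s\le\alpha+1$. Just before $s$, all phases exceed $\bar r$. By strong connectivity, all agents fire at $s$, so $S<t+2$. ∎

**Lemma 3.** *Suppose that $\Theta(\nu_0)=\Theta(\nu_1)=:\Theta$, where $1\le\nu_0<\nu_1$. The events in $(\nu_0,\nu_1]$ are exactly the points of $\Theta+\mathbb Z$ in that interval. Before each such event, the most recent touch of every agent occurred at a point of $\Theta+\mathbb Z$.*

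**Proof:** The set of offsets equals $\Theta$ throughout the interval. An event occurs at $s$ exactly when some agent has offset $s\bmod1$ just before $s$. After time $1$, an agent's offset is the time of its most recent touch, modulo $1$. ∎

## 3 Upper Bounds on the Synchronization Time

For $1\le k\le N-1$, let $W(N,k)$ be the supremum of $S$ over all regular solutions of all sync-pairs $(r,\mathcal G)$ such that $\mathcal G$ is strongly connected, has $N$ vertices, and

$$r\in\Big(0,\frac1{N-k}\Big)^N. \tag{4}$$

This quantity is nondecreasing in $k$. The result of [1] quoted above gives $W(N,1)\le2$. Our main result covers all remaining values of $k$.

**Theorem 1.** *For all $N\ge3$ and $2\le k\le N-1$,*

$$N^{k/256}\le W(N,k)\le N^{8k}.$$

The upper bound is proved in Section 3.2, and the lower bound in Section 4.2.

### 3.1 Complete Characterization for $k=2$

**Theorem 2.** *Let $r\in(0,\frac1{N-2})^N$. Then $(r,\mathcal G)$ fails to be a sync-pair if and only if one of the following holds:*

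*(a) $\mathcal G$ is a directed cycle and $\min_v r_v\ge\frac1{N-1}$;*

*(b) $\mathcal G$ is a star whose center $h$ has $r_h\ge\frac1{N-1}$.*

*In every other case, all solutions satisfy $S\le N+3$. Moreover, $W(N,2)\ge N$.*

**Proof:** Suppose that $S>L+2$ for an integer $L\ge2$. By (3) and Lemma 2, there are exactly $N-1$ offsets throughout $[1,L]$. Any two consecutive gaps sum to at least $1-(N-3)\bar r>\bar r$.

Consider an event in $(1,L]$. The touched agents acquire a common offset, so there are at most two of them. Not all agents fire, so strong connectivity implies that some touched agent is silent. Hence exactly one agent fires, it does so spontaneously, and its only out-neighbor is silent. By Lemma 3 and the bound on consecutive gaps, the silent agent was also touched at the preceding point of $\Theta(1)+\mathbb Z$.

*Reduction to cycles and stars.* Suppose that $S>5$, and take $L=3$. If every agent fires in $(1,3]$, then all out-degrees equal one and $\mathcal G$ is a directed cycle.

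Otherwise, some agent $h$ does not fire in $(1,3]$. It is touched in $(2,3]$. Going backward one event at a time, we find that it is silent at all $N-1$ events in $(1,2]$. The agents that fire at these events do so spontaneously and are therefore distinct. Each has $h$ as its only out-neighbor. By strong connectivity, $\mathcal G$ is a star. All other digraphs thus have $S\le5$.

*Stars.* The network synchronizes when $h$ fires. Until then, the leaves fire with period one. If $r_h<\frac1{N-1}$, two consecutive leaf firing times in $(0,2]$ are more than $r_h$ apart, so $S\le2$. If $r_h\ge\frac1{N-1}$, equally spaced leaves can keep $h$ silent forever.

*Cycles.* Label the edges $v\to v+1$ modulo $N$. Suppose that $S>N+3$, and take $L=N+1$. If $v$ fires at an event of $(1,L]$ other than the first, then $v+1$ was touched at the previous event. Agent $v$ did not fire at that previous event, so $v+1$ did.

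The silent agent therefore moves backward around the cycle with period $N$, whereas the gaps repeat with period $N-1$. Among the $N(N-1)$ events in $(1,L]$, every agent is silent at the end of a largest gap. This forces $\min_v r_v\ge\frac1{N-1}$.

For the converse, choose positive numbers $g_1,\dots,g_{N-1}$ with sum one, and extend them periodically. Define $s_0=0$ and $s_i-s_{i-1}=g_i$ for $i\in\mathbb Z$. Consider the schedule in which agent $-i$ fires at $s_i$ and agent $1-i$ is silent. Agent $-i$ is touched at $s_i$, at $s_{i+1}$, and next at $s_{i+N}=s_{i+1}+1$. Started just after $s_0$, the schedule is therefore a solution for as long as $g_i\le r_{1-i}$. In case (a), equal gaps give $S=\infty$. Lemma 1 now yields the characterization.

Finally, choose

$$g_1=\dots=g_{N-2}<r_1<\tfrac1{N-1}<g_{N-1}<r_v<\tfrac1{N-2}\qquad(v\ne1).$$

This is a sync-pair. The schedule first fails at the least $i>0$ divisible by both $N$ and $N-1$, and no tie occurs earlier. Since $s_{N(N-1)}=N$, we obtain $W(N,2)\ge N$. ∎

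### 3.2 An Upper Bound for Every $k$

**Theorem 3.** *Under (4), every regular solution satisfies either $S\le N^{8k}$ or $S=\infty$.*

The idea is to identify the state at the end of a period from the last firing times of only $\mathcal O(k)$ agents. We first set up this encoding.

Fix a regular solution with $S<\infty$. An *epoch* is a maximal interval of integers $\nu_0,\dots,\nu_1$ in $[1,S-2)$ on which $\Theta$ is constant. Fix an epoch, and put $m:=|\Theta|$ and $x:=N-m$. By (3), (4), and Lemma 2,

$$1\le x\le k-1. \tag{5}$$

A *window* is an interval $(\nu-1,\nu]$ with $\nu$ an integer and $\nu_0<\nu\le\nu_1$. By Lemma 3, it contains $m$ events $s_1<\dots<s_m$, whose indices we call *slots*. Put $s_0:=s_m-1$ and $g_i:=s_i-s_{i-1}$. The gaps $g_i$ and the residues $s_i\bmod 1$ are the same for all windows of the epoch. With indices taken modulo $m$, call the pair $(i,i+1)$ *short* if $g_i+g_{i+1}\le\bar r$.

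In a given window, let $e(v)$ be the last slot at which $v$ is touched. Let $f(v)$ be the last slot at which it fires, with $f(v)=0$ if it does not fire. Then

$$e(v)=\max_{u\in\mathcal N[v]}f(u). \tag{6}$$

Thus $f$ determines $\tau(\nu)$. Since all $m$ offsets survive the window, $e$ takes every value in $\{1,\dots,m\}$. By (6), so does $f$. Write $Z:=f^{-1}(0)$.

**Lemma 4.** *If $f(v)<j\le e(v)$ and $(j,j+1)$ is not short, then $v$ is silent at slot $j$.*

**Proof:** Agent $v$ does not fire at slot $j$ or later in the window. If it were untouched at $j$, let $b>j$ be its next touch. By Lemma 3, its phase just before $s_b$ would be at least $s_b-s_{j-1}\ge g_j+g_{j+1}>\bar r$. It would then fire, a contradiction. ∎

**Definition 2.** A slot $i$ of the window $(\nu-1,\nu]$ is *special* if at least one of the following holds:

(a) $|f^{-1}(i)|\ge2$;

(b) $|e^{-1}(i)|\ge2$;

(c) some agent of $Z$ fires in $(\nu_0,\nu]$, and its last such firing time is congruent to $s_i$ modulo $1$;

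(d) one of the pairs $(i,i+1)$ and $(i+1,i+2)$ is short.

The *signature* of the window is the set of pairs $(v,f(v))$ for which $f(v)$ is zero or special.

**Lemma 5.** *A signature is nonempty and has at most $4(k-1)$ elements.*

**Proof:** Since $e$ and $f$ take every value in $\{1,\dots,m\}$, at most $x-|Z|$ slots satisfy (a), and at most $x$ satisfy (b). At most $|Z|$ slots satisfy (c).

For (d), take a maximal family of disjoint short pairs, say $a$ of them. Summing the gaps and using Lemma 2 gives $1\le(m-a)\bar r$. Hence $m-a>N-k$, that is, $a\le k-1-x$. Every short pair meets a member $(j,j+1)$ of the family. Every slot satisfying (d) thus lies in one of the $a$ sets $\{j-2,j-1,j,j+1\}$.

The number $\sigma$ of special slots is therefore at most $2x+4(k-1-x)$. Every other slot is the value of $f$ at exactly one agent. The signature has $N-(m-\sigma)=x+\sigma$ elements, and the claim follows from (5). ∎

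The next result is the key step.

**Proposition 1.** *Two windows of the same epoch with the same signature have the same function $f$.*

**Proof:** Use primes for the second window. The signature determines $Z$, the set of special slots, and $f^{-1}(i)$ for every special $i$.

Suppose that $f\ne f'$, and let $i$ be least with $f^{-1}(i)\ne f'^{-1}(i)$. Then $i\ge1$, and $i$ is not special. Put

$$U:=\{w:f(w)<i\}=\{w:f'(w)<i\},\qquad f^{-1}(i)=\{u\},\qquad e^{-1}(i)=\{v\}.$$

The set $f'^{-1}(i)$ is a singleton different from $\{u\}$, so $i':=f'(u)>i$. The slot $i'$ is not special either, since otherwise the common signature would give $f(u)=i'$. By (6),

$$u\in\mathcal N[v]\subseteq U\cup\{u\}. \tag{7}$$

*Case 1: $v\ne u$.* In the first window, $e(u)\ge f(u)=i$ and $e(u)\ne i$. Lemma 4 shows that $u$ is silent at slot $i+1$. Since $u$ fired at slot $i$, it is silent at phase $g_{i+1}$.

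In the second window, (6) and (7) give $f'(v)<i$ and $e'(v)=i'\ge i+1$. By Lemma 4, $v$ receives a pulse at both slots $i$ and $i+1$. No agent of $U$ fires at these slots, so both pulses come from $u$. Hence $u$ fires at phase $g_{i+1}<1$.

Agent $u$ has thus responded differently to two pulses received at the same phase. This contradicts regularity.

*Case 2: $v=u$.* By (7), no in-neighbor of $u$ fires at slot $i$ or later in the first window. So $u$ fires spontaneously at slot $i$, and it cannot have been touched earlier in that window. Therefore $\mathcal N(u)\subseteq Z$.

Suppose that $u$ received a pulse in $(\nu_0,\nu]$. The time of the last such pulse is congruent to $\theta_u(\nu)$, and hence to $s_i$. It is also the last firing time in $(\nu_0,\nu]$ of an agent of $Z$. This would make $i$ special. So there was no such pulse, and $s_i\equiv\theta_u(\nu_0)\pmod1$.

The second window has the same set $Z$, so $e'(u)=f'(u)=i'$. Since $i'$ is not special, the same argument gives $s_{i'}\equiv\theta_u(\nu_0)\pmod1$. This contradicts $i\ne i'$. ∎

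**Proof of Theorem 3:** The states at integer times before $S$ are distinct. Otherwise the regular solution would become periodic without synchronizing.

A signature is a nonempty set of at most $4(k-1)$ elements of $\mathcal V\times\{0,\dots,m\}$, a set of size at most $N^2$. By Proposition 1, an epoch therefore has at most $N^{8(k-1)}$ windows. By (5), there are at most $k-1$ epochs. The interval $[1,S-2)$ contains at least $S-3$ integers, so

$$S\le3+(k-1)\big(N^{8(k-1)}+1\big)\le N^{8k}.\qquad∎$$

## 4 Lower Bounds and Negative Results

We now construct sync-pairs in which $\mathcal O(q)$ agents form a counter with $q$ digits, while nearly all other agents act as clocks. Each digit is stored as a phase relative to the clocks and takes $\Omega(N)$ values. The network synchronizes when the counter overflows.

### 4.1 Networks That Execute Programs

We first describe the computation abstractly.

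**Definition 3.** A *program* with base $n\ge4$ and $q\ge0$ digits has a *marker bit* $\mu$, *readout bits* $z_1,\dots,z_q$, and finitely many *state bits*. The state bits include *write bits* $w_1,\dots,w_q$ and a *halt bit* $H$. Each state bit $b$ has an update function $F_b$ of all the bits, specified by disjunctive normal forms (DNFs) for both $F_b=1$ and $F_b=0$.

A *run* assigns values to all bits at the integer *ticks* $\lambda\ge\lambda_0$, for some $\lambda_0$, subject to these rules:

- **(P1)** For each state bit, $b(\lambda+1)$ is the value of $F_b$ at tick $\lambda$.
- **(P2)** $\mu(\lambda)=1$ if and only if $n$ divides $\lambda$.
- **(P3)** If $\ell$ is the last tick in $[\lambda_0,\lambda]$ with $w_j(\ell)=1$, then $z_j(\lambda+2)=1$ if and only if $\lambda\equiv\ell\pmod n$.

Readout values not covered by (P3) are arbitrary. The run *halts* if $H=1$ at some tick. It is *clean* if $\lambda_0=0$, $w_j(0)=z_j(0)=z_j(1)=0$ for all $j$, and (P3) holds with $\ell=1-n$ whenever no write has yet occurred.

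Given a program, set $M:=2n$ and

$$\rho_0:=\frac3{3M-1},\qquad\rho:=\frac3{3M-2},\qquad\text{so that}\quad\frac1M<\rho_0<\rho<\frac1{M-1}. \tag{8}$$

The associated network has five kinds of agents.

- There are $M$ *clocks* $c_0,\dots,c_{M-1}$. Each has the parity of its index.
- There are two *relays*, one even and one odd. Each receives edges from all clocks of its parity.
- There are one or more *hubs*. Each receives edges from both relays.
- A *gate* is even or odd. It receives edges from all clocks of its parity, and from its *inputs*, which are gates, timers, or clocks of the opposite parity.
- A *timer* has one input, which is a gate, and has the same parity as that gate.

The hubs and certain gates are *alarms*. Each alarm has an edge to every other agent, so its firing synchronizes the network. There are no further edges. Hubs have threshold $\rho_0$, and all other agents have threshold $\rho$.

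The gates will compute the NOR of their inputs. They are wired as follows.

*Rails and checks.* Each bit $b$ has two even gates $b^0,b^1$, called its *rails*. It also has four check gates: an odd alarm with inputs $b^0,b^1$; two odd gates with single inputs $b^0$ and $b^1$, respectively; and an even alarm with these last two gates as inputs. The rail $H^1$ is also an alarm.

*Updates.* Each term of each DNF has an odd gate. For each condition "$b=a$" in the term, this gate has the input $b^{1-a}$. For a state bit $b$, the inputs of $b^a$ are the gates of the terms in the DNF for $F_b=1-a$.

*Marker and readouts.* We add the chains

$$c_{M-2}\to\circ\to\mu^1,\qquad c_{M-1}\to\mu^0,$$

$$w_j^1\to y_j\to\circ\to\circ\to\circ\to z_j^1,\qquad w_j^0\to\circ\to y_j'\to d_j\to\circ\to z_j^0. \tag{9}$$

Each arrow specifies the sole input of its head. The agent $y_j$ is an even timer, $y_j'$ is an odd timer, and $d_j$ and each $\circ$ are new gates. A gate whose input is a timer is called a *reader*.

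Every agent has a path to an alarm, so the digraph is strongly connected. The next lemma shows that a solution must behave as intended in order to avoid the alarms.

**Lemma 6.** *Suppose that no alarm ever fires. After a finite time $t_*$, the firing times of the clocks can be numbered consecutively as "beats" $s_i$ so that:*

*(a) $s_{i+M}=s_i+1$, $\;s_{i+1}-s_i\le\rho_0$, and $s_{i+2}-s_i>\rho$. Exactly one clock fires at $s_i$, and it has the parity of $i$. Clock $c_{M-2}$ fires when $i\equiv-2\pmod M$.*

*(b) A gate that is not a reader fires only at beats of its own parity.*

*(c) Suppose that a gate has the parity of $i+1$ and that, within $(s_{i-1},s_{i+1})$, its inputs fire at no time other than $s_i$. Then the gate does not fire in that interval, and it fires at $s_{i+1}$ if and only if none of its inputs fires at $s_i$.*

**Proof:** The clocks receive no pulses, so they fire with period one. After time $1$, a relay fires only together with one of its clocks. Indeed, a spontaneous firing at $t$ means that none of its clocks fired in $(t-1,t)$, so they fire at $t$.

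A hub never fires, so consecutive relay firing times are at most $\rho_0$ apart. Since $\rho_0<\rho$, the same relay cannot fire at two consecutive such times. The relays therefore alternate.

Let $s>1$ be a relay firing time. By (8), the interval $[s,s+1)$ contains at least $M$ relay firing times. It contains at most $M$ clock firing times. The two sets thus coincide, and the clocks fire one at a time with alternating parities. Two consecutive gaps sum to at least $1-(M-2)\rho_0>\frac1{M-1}>\rho$. A shift of the numbering gives (a).

A gate is touched at every second beat, so it never fires spontaneously. A gate with the parity of $i$ cannot fire in $(s_i,s_{i+1}]$, where its phase is at most $\rho_0$. A gate firing in $(s_i,s_{i+1})$ therefore has the other parity. None of its clocks or gate inputs fires in that open interval, so it must be a reader. This proves (b).

In (c), the only possible touch in the open interval is at $s_i$, and it is silent. At $s_{i+1}$, the gate receives a clock pulse. Its phase is then at most $\rho_0$ if an input fired at $s_i$, and greater than $\rho$ otherwise. ∎

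**Proposition 2.** *Let $(r,\mathcal G)$ be the network of a program.*

*(a) If every run halts, then $(r,\mathcal G)$ is a sync-pair.*

*(b) If a clean run never halts, then $(r,\mathcal G)$ is not a sync-pair.*

*(c) If a clean run has $H=0$ at ticks $0,\dots,L$, then all solutions from some nonempty open set of initial conditions satisfy $S\ge L/n-1$.*

**Proof:** (a) By Lemma 1, it suffices to exclude a solution with $S=\infty$. Along such a solution no alarm fires, so Lemma 6 applies.

No rail is a reader. If neither rail of a bit fired at an even beat, its odd alarm would fire one beat later. If both fired, its even alarm would fire two beats later. For all large $\lambda$, we can therefore define $b(\lambda)$ as the unique $a$ such that $b^a$ fires at beat $2\lambda$.

By Lemma 6(c), the gate of a term fires at beat $2\lambda+1$ exactly when the term holds at tick $\lambda$. This gives (P1). The chain ending in $\mu^1$ gives (P2).

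The input of a timer is not a reader, so it fires only at beats of the timer's parity. Once a timer has received a pulse after $t_*$, all its later touches occur at such beats, since $M$ is even. Each later touch is a firing, because two consecutive gaps exceed $\rho$. Choose $\lambda_0$ so large that every timer that ever receives a pulse after $t_*$ has received one at least a period before beat $2\lambda_0$.

Let $\ell$ be the last tick in $[\lambda_0,\lambda]$ with $w_j(\ell)=1$. The inputs of $y_j$ and $y_j'$ fire at beats $2\ell$ and $2\ell+1$, respectively. Hence $y_j$ fires at beat $2\lambda$ exactly when $\lambda\equiv\ell\pmod n$, and the same holds for $y_j'$ at beat $2\lambda+1$. Applying Lemma 6(c) along (9), we see that at beat $2\lambda+4$ the rail $z_j^1$ fires if this congruence holds, and $z_j^0$ fires otherwise. This is (P3).

We have obtained a run. It halts, so the alarm $H^1$ fires, a contradiction.

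(b) Place beat $i$ at time $i/M$. Let $B$ consist of $c_0$, the gates $d_j$, and the rails that encode tick $0$ of the clean run. Assign the following phases just after beat $0$.

| Agents | Phase |
|---|---|
| Clock $c_i$ | $(-i\bmod M)/M$ |
| Hubs, even relay, even gates | $0$ |
| Odd gates with an input in $B$ | $0$ |
| Other odd gates, odd relay | $1/M$ |
| Timers $y_j$ | $1-2/M$ |
| Timers $y_j'$ | $1-3/M$ |

All events now occur at beats, and all thresholds lie strictly between $1/M$ and $2/M$. Until an alarm fires, the relays alternate, the hubs are silent, and each gate follows the NOR rule. The gates behave as if the agents of $B$ had fired at beat $0$, and the timers behave as if they had been written at tick $1-n$.

The calculation in (a), together with the chain ending in $\mu^0$, shows by induction that exactly the rails encoding the clean run fire at each even beat. Thus no alarm fires while $H=0$. Until an alarm fires, the clocks keep distinct offsets. This proves (b).

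(c) Start the preceding solution half a beat later, so that all phases lie in $(0,1)$, and call it *nominal*. Choose $\varepsilon>0$ with

$$2\varepsilon<\min\{\rho_0-1/M,\ 2/M-\rho\},$$

and perturb each initial phase by less than $\varepsilon$. No new offsets are ever created, so all events occur in disjoint clusters within $\varepsilon$ of the nominal beats.

We claim that the same agents fire, and the same agents are touched, in each cluster as at its nominal beat. Assume this for the earlier clusters. At an agent's first touch in the present cluster, its phase is within $2\varepsilon$ of its nominal phase just before the beat. It is therefore on the same side of its threshold. After that touch, its phase stays below $2\varepsilon$, so it cannot fire later in the cluster.

Only agents of nominal phase $1$ can fire spontaneously in the cluster. Each of these does fire, either spontaneously or in response to a pulse. The same sets of agents therefore fire and are touched, which proves the claim. No alarm fires through the cluster of beat $2L$, and (c) follows. ∎

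### 4.2 Slow Sync-Pairs

**Theorem 4.** *In each case below, there is a strongly connected sync-pair on $N$ vertices, and a nonempty open set of initial conditions from which all solutions satisfy the stated bound.*

*(a) For $68\le k\le N/2$, the thresholds satisfy (4), and $S\ge(N/4)^{\lfloor(k-33)/35\rfloor}$.*

*(b) For $N\ge72$, the thresholds belong to $\{\frac3{23},\frac3{22}\}$, and $S\ge4^{\lfloor(N-37)/35\rfloor}$.*

We use the program with state bits $p_0,\dots,p_q,w_1,\dots,w_q,H$ and the following updates, where $1\le j\le q$:

$$\begin{aligned}
p_0^+&=p_0\oplus\mu, & p_j^+&=(\mu\wedge p_{j-1})\vee(\neg\mu\wedge p_j\wedge\neg z_j),\\
H^+&=\mu\wedge p_q,\qquad & w_j^+&=p_j\wedge(z_j\vee\mu).
\end{aligned} \tag{10}$$

**Lemma 7.** *Let $q\ge1$, and let $n\ge4$ be prime to $3$. Every run of (10) halts. The clean run whose state bits are initially zero has $H=0$ through tick $2n^{q+1}$.*

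**Proof:** Let *round* $R$ consist of the ticks $Rn+1,\dots,Rn+n$. The marker equals $1$ exactly at the last tick of each round. Call stage $j$ *active* in round $R$ if $p_j(Rn+1)=1$.

The bit $p_0$ is constant within a round and alternates between rounds. Stage $1$ is active in round $R+1$ exactly when stage $0$ is active in round $R$.

Let $j\ge1$. In an inactive round, $p_j$ stays zero. In an active round $R$, define the *position* $a\in\{1,\dots,n\}$ as the least index with $z_j\vee\mu=1$ at tick $Rn+a$. Then $p_j=1$ through that tick, and $p_j=0$ for the rest of the round. This round causes exactly one write, at tick $Rn+a+1$. It activates stage $j+1$ in round $R+1$ exactly when $a=n$. For $j=q$, it sets $H=1$ instead.

By induction on $j$, eventually no stage is active in two consecutive rounds. Let $R$ and $R'\ge R+2$ be successive active rounds of a stage $j\ge1$, with positions $a$ and $a'$. At the ticks $R'n+1,\dots,R'n+a'$, rule (P3) applies with $\ell=Rn+a+1$. Among these ticks, $z_j=1$ exactly at those congruent to $a+3$. Thus

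$$a'\equiv a+3\pmod n. \tag{11}$$

Since $3$ is invertible modulo $n$, a stage that is active infinitely often has position $n$ infinitely often. Induction on $j$ shows that the run halts.

In the specified clean run, stage $1$ is active in rounds $1,3,5,\dots$, and no stage is ever active in consecutive rounds. The first position of every stage $j\ge1$ is $3$, because $\ell=1-n$ before the first write. By (11), its $c$-th position equals $n$ exactly when $n$ divides $c$. Halting therefore requires $n^q$ active rounds of stage $1$. The last of these is round $2n^q-1$, which ends at tick $2n^{q+1}$. ∎

**Proof of Theorem 4:** By Lemma 7 and Proposition 2, the network of (10) is a sync-pair with $S\ge2n^q-1\ge n^q$ on an open set. It remains to count its agents.

There are $3q+3$ bits, each with two rails and four check gates. The two DNFs together have four terms for $p_0$ and three for $H$. They have five terms for each $p_j$ and four for each $w_j$, using

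$$\neg p_j^+=(\mu\wedge\neg p_{j-1})\vee(\neg\mu\wedge\neg p_j)\vee(\neg\mu\wedge z_j),\qquad \neg w_j^+=\neg p_j\vee(\neg z_j\wedge\neg\mu).$$

The chains contribute $8q+1$ further agents, and there are two relays. Apart from clocks and hubs, the total is

$$6(3q+3)+(9q+7)+(8q+1)+2=35q+28.$$

For (a), put $q:=\lfloor(k-33)/35\rfloor$. Let $n$ be the largest integer prime to $3$ with $2n\le N-35q-29$, and make all remaining agents hubs. Then

$$M-1=2n-1\ge N-35q-33\ge N-k.$$

Hence (8) implies (4), and $n\ge N/4$.

For (b), take $n=4$ and $q:=\lfloor(N-37)/35\rfloor$, again filling the network with hubs. Here (8) gives $\rho_0=3/23$ and $\rho=3/22$. ∎

**Proof of Theorem 1:** Lemma 1 and Theorem 3 give the upper bound. If $2\le k\le256$, Theorem 2 gives $W(N,k)\ge N\ge N^{k/256}$.

If $k>256$, then $N/4\ge N^{3/4}$. Apply Theorem 4(a) with $\lfloor k/2\rfloor$ in place of $k$. Its exponent is at least $(k-135)/70$, and a regular solution exists from every initial condition. Therefore

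$$W(N,k)\ge N^{3(k-135)/280}\ge N^{k/256}.\qquad∎$$

**Remark 2.** Taking $k=\lfloor N/2\rfloor$ in Theorem 4(a) and using Lemma 1 shows that the worst synchronization time over all strongly connected sync-pairs with $r\in(0,1)^N$ is $N^{\Theta(N)}$. This statement needs no assumption on ties.

### 4.3 Complexity of Recognizing Sync-Pairs

**Theorem 5.** *Given a strongly connected digraph $\mathcal G$ and a rational vector $r\in(0,1)^N$, deciding whether $(r,\mathcal G)$ is a sync-pair is PSPACE-complete. This remains true under either of the following restrictions:*

*(a) $r\in\{\frac3{23},\frac3{22}\}^N$;*

*(b) $r\in(0,\frac1{N-N^\delta})^N$, for any fixed $\delta\in(0,1)$.*

**Proof:** *Membership.* We use the region argument for timed automata [10]. Let $D$ be a common denominator of the thresholds. It suffices to consider initial states in $[0,1)^N$. The order of the events and the responses to pulses depend only on comparisons of initial phase differences with multiples of $1/D$.

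These comparisons are determined by the integer parts of the numbers $D\tau_v(0)$ and the order, including equalities, of their fractional parts. Replacing the fractional parts by suitable multiples of $1/N$ preserves both. Thus, if a solution with $S=\infty$ exists, one exists with all initial phases in $\frac1{DN}\mathbb Z$.

A nondeterministic machine can guess such an initial state and simulate $N^N$ periods in polynomial space, guessing the responses to ties. By Lemma 1, it can end unsynchronized exactly when $(r,\mathcal G)$ is not a sync-pair. Nondeterministic polynomial space equals PSPACE [11], which is closed under complementation.

*Hardness.* Fix a language in PSPACE and a deterministic one-tape machine deciding it in polynomial space. We may assume that it accepts with its head on the first cell and that halting configurations remain fixed. On a given input, it halts in fewer than $2^K-1$ steps, with $K$ polynomial in the input length.

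Encode each tape cell, including the machine state if the head is present, by a constant number of bits. One step updates each cell from itself and its two neighbors. Extend this rule arbitrarily to invalid encodings. Form a program with $q=0$ and these state bits:

- a binary counter $\beta_0,\dots,\beta_{K-1}$, incremented modulo $2^K$ at every tick;
- a bit $J$, whose next value is $1$ exactly when the counter is zero;
- the tape bits, which load the initial configuration if $J=1$ and perform one machine step otherwise;
- the bit $H$, whose next value is $1$ exactly when the first cell holds the accepting state.

The update $\beta_i^+=\beta_i\oplus\bigwedge_{j<i}\beta_j$, the update of $J$, and their negations have DNFs with at most $K$ terms each. Every other update depends on a bounded number of bits. The network can therefore be built in polynomial time.

Every run eventually loads the initial configuration and simulates the whole computation. If the machine accepts, every run halts. If it rejects, a clean run started from the initial configuration with $H=0$ never halts. By Proposition 2, the network is a sync-pair exactly when the machine accepts.

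Taking $n=4$ gives (a). For (b), use one hub. The number $N-M$ of agents other than clocks does not depend on $n$, so a polynomially large $n$ ensures that $N-M+1\le N^\delta$. Then (8) gives the required bound. ∎

## 5 Conclusions

We have quantified how far the tuning bound for binary resetting can be relaxed on strongly connected digraphs. Below $1/(N-2)$, only cycles and stars can fail, and all sync-pairs synchronize in linear time. Below $1/(N-k)$, with $k\ge2$, the worst time of a sync-pair along regular solutions is $N^{\Theta(k)}$. Once $k$ grows like a fixed positive power of $N$, recognizing sync-pairs is PSPACE-complete.

The constants in the exponent have not been optimized. Our slow networks use two threshold values, and we do not know whether a single common threshold allows equally slow sync-pairs. For $k\ge3$, we also leave open whether the bound $N^{\mathcal O(k)}$ for sync-pairs extends to solutions that break ties inconsistently.
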